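# A Polynomial Cutting Plane Algorithm for Two-Stage Stochastic Linear Programs Based on Least Squares, with a Short Complexity Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Jiang [3] showed that a two-stage stochastic linear program with $n_1$ first-stage variables can be solved to tolerance $\epsilon$ with $O(n_1L)$ oracle calls and $O(n_1^4L)$ further arithmetic operations, or $O(n_1^{3.38}L)$ with fast matrix multiplication. Their hypothesis is that the points with an $\epsilon$-optimal projection onto the equality constraints include a ball of radius $2^{-L}$ inside a known simplex of scale $2^L$. The cost of an oracle call is linear in the number of realizations. Their proof depends on the analysis of Newton's method for the volumetric barrier. We prove the same bounds, with the same oracle and ball hypothesis and in exact real arithmetic, by a different and simpler iteration. It stores $O(n_1)$ valid inequalities whose normals sum to zero, and finds each test point by one least-squares solve. There is no barrier and no recentering. Three elementary lemmas show that $70(n_1+1)(L+1)$ iterations suffice.

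*Key words:* Stochastic programming, cutting planes, least squares, Lewis weights, complexity.

## 1 Introduction

We study the two-stage stochastic linear program

$$
\begin{array}{rl}
\text{minimize} & c^{\mathsf T}x+\mathcal Q(x)\\
\text{subject to} & Ax=b,\quad x\ge 0,
\end{array}
\tag{1}
$$

in which $x\in\mathbb R^{n_1}$, $A\in\mathbb R^{m_1\times n_1}$ and

$$
\mathcal Q(x):=\sum_{l=1}^K p^l\,\inf\{(q^l)^{\mathsf T}y:\ M^ly=h^l-T^lx,\ y\ge0\}.
\tag{2}
$$

Realization $l$ has probability $p^l>0$ and matrices $M^l\in\mathbb R^{m_2\times n_2}$, $T^l\in\mathbb R^{m_2\times n_1}$. We put $\mathcal Q(x):=+\infty$ if one of the programs in (2) is infeasible.

The number $K$ of realizations is typically large. The cutting plane algorithm of Van Slyke and Wets [21] treats the realizations separately, but comes with no polynomial bound. The interior point algorithm of Birge and Qi [7] has a bound quadratic in $K$. The main result of Ariyawansa and Jiang [3, Theorems 16–18] is that cutting planes give polynomial bounds linear in $K$. They use ellipsoids, volumetric centers and analytic centers. The volumetric bound, their Theorem 17, is the strongest of the three.

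The difficulty in that theorem is to make do with $O(n_1L)$ cuts while spending only a few matrix products on each. In [3] this is achieved through the method of Vaidya [20], as simplified by Anstreicher [1] (see also [2]). One estimates how the center moves when a constraint is added, translated or deleted, and proves in each case that Newton's method restores proximity to it. The analytic center bound rests on the analysis of Atkinson and Vaidya [4].

The later proofs known to us also follow the minimizer of a barrier. Bubeck [8, §2.3] gives a concise iteration count, but for exact volumetric centers. The randomized methods of [13,14] reduce the work per cut. Ene and Nguyen [12] simplify the hybrid barrier of [14] and use self-concordance to recenter. Obozov and Gasnikov [16] reach quadratic work per iteration deterministically, using reference slacks, three update rules and recentering. The methods of [13,14,16] are asymptotically faster than ours. Our aim is a short proof.

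We dispense with the center altogether. The algorithm stores a fixed number of valid inequalities whose normals sum to zero. Such a list certifies that no large ball satisfies them all, and an explicit potential measures the strength of the certificate. A new cut of size $\eta$ raises the potential by order $\eta$. Rescaling the old inequalities restores the zero sum, and the test point is *defined* so that this rescaling has no first-order effect. The loss is then of order $\eta^2$, so a constant $\eta$ gives constant progress. The test point need not even satisfy the stored inequalities.

Several ingredients come from earlier work.

- Our weights are approximate $\ell_1$ Lewis weights [15]. We update them by one step of the iteration of Cohen and Peng, and the invariant (6) below survives for the reason that their iteration contracts [9, Lemma 3.2].
- Lemma 1 contains the determinant inequalities behind the geometric Brascamp–Lieb inequality; see Ball [5] and Barthe [6].
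- Giving up the inequality with the smallest leverage score is Vaidya's rule [20]. Combining a cut with a stored inequality recalls the simplices method of Yamnitsky and Levin [22].
- Progress is measured by inscribed bodies in [18], and Farkas certificates are extracted from runs of cutting plane methods in [11].

We have not found this combination in the literature. Everything we need from these sources is proved below. Apart from linear programming duality, we quote only the costs of two subroutines that [3] also quotes: fast matrix arithmetic and a solver for the second-stage programs.

Section 2 presents the cutting plane algorithm and its analysis. Section 3 describes the oracle. Section 4 proves the main result, Theorem 6, which attains all three complexity bounds of [3] with one algorithm. It makes no assertion about the iterates of the three algorithms in [3].

We now fix the setting. Let $n:=n_1+1$, write $z=(x,\theta)\in\mathbb R^n$, and put

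$$
Z(z):=c^{\mathsf T}x+\theta,\qquad F:=\{z:\ Ax=b,\ x\ge0,\ \mathcal Q(x)\le\theta\}.
$$

Problem (1) amounts to minimizing $Z$ over $F$. As in [3], we assume:

**(A1)** The rows of $A$ are linearly independent.

**(A2)** $Z$ attains its minimum over $F$ at some point $z^*$.

Let $\pi$ be the orthogonal projection onto $\{z:Ax=b\}$:

$$
\pi(x,\theta):=\bigl(x-A^{\mathsf T}(AA^{\mathsf T})^{-1}(Ax-b),\ \theta\bigr).
$$

Its linear part is a symmetric matrix $P$. (In [3], $b=0$ and $\pi=P$.) With $e$ the vector of ones, define for $\epsilon,R>0$

$$
S_\epsilon:=\{z:\ \pi(z)\in F,\ Z(\pi(z))\le Z(z^*)+\epsilon\},\qquad
\mathcal P(R):=\{z:\ z\ge -Re,\ e^{\mathsf T}z\le nR\}.
$$

The ball hypothesis of [3, Theorem 17], for a given positive integer $L$, is:

**(B)** $S_\epsilon\cap\mathcal P(2^L)$ contains a Euclidean ball of radius $2^{-L}$.

Theorems 18 and 16 of [3] start instead from the cube $[-2^L,2^L]^n$ and from a ball of radius $2^L$. Both lie in $\mathcal P(2^L)$, so (B) covers them. If that ball is not centered at the origin, one translates the simplex.

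The *oracle* receives $\bar z=(\bar x,\bar\theta)$ with $A\bar x=b$ and $\bar x\ge0$. It either reports that $\bar z\in F$ or returns a vector $g$ such that

$$
g^{\mathsf T}(z-\bar z)>0\quad\text{for all } z\in F.
\tag{3}
$$

Every oracle admitted in [3] does this. We write $\tau$ for a bound on the cost of one call. Costs count exact real operations, including comparisons and square roots. For Theorem 6(b) we also count rounding a number to $O(L)$ bits as one operation.

## 2 A cutting plane algorithm based on least squares

Throughout, $\|\cdot\|$ is the Euclidean norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Let $m:=200(n+1)$.

A *state* consists of a symmetric positive definite $n\times n$ matrix $G$ and affine functions $s_1,\dots,s_m$ on $\mathbb R^n$ whose gradients $v_1,\dots,v_m$ are nonzero and sum to zero. The function $s_i$ represents the inequality $s_i(z)\ge0$. Because the gradients sum to zero,

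$$
D:=\sum_i s_i(z)
$$

does not depend on $z$. Define

$$
w_i:=\sqrt{v_i^{\mathsf T}Gv_i},\qquad
H:=\sum_i\frac{v_iv_i^{\mathsf T}}{w_i},\qquad
\sigma_i:=\frac{v_i^{\mathsf T}H^{-1}v_i}{w_i},
\tag{4}
$$

and the potential

$$
\Phi:=\ln\det H+\tfrac12\ln\det G-D.
\tag{5}
$$

We use $\sigma_i$ and $\Phi$ only for *regular* states, meaning those with

$$
\tfrac12G^{-1}\preceq H\preceq 2G^{-1}.
\tag{6}
$$

### 2.1 The description of the algorithm

The test point $z_k$ minimizes $\sum_i(s_i(z)-\sigma_i)^2/w_i$. Equivalently,

$$
\sum_i\bigl(s_i(z_k)-\sigma_i\bigr)\frac{v_i}{w_i}=0,
\tag{7}
$$

which is a linear system with matrix $H$. The algorithm is then given an arbitrary cut through $z_k$.

**Algorithm 1.**

**Initialization:** Given $R>0$, let $G:=4R^2(I+ee^{\mathsf T})^{-1}$. With $e_1,\dots,e_n$ the unit vectors, let $s_1,\dots,s_m$ consist of 200 copies of each of the functions

$$
\frac{e_1^{\mathsf T}z+R}{400R},\ \dots,\ \frac{e_n^{\mathsf T}z+R}{400R},\qquad \frac{nR-e^{\mathsf T}z}{400R}.
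$$

**Main Step:** For $k=0,1,\dots$ do the following.

1. Compute $w_i$, $H$ and $\sigma_i$ from (4), and $z_k$ from (7).
2. Receive a cut $a_k^{\mathsf T}(z-z_k)\ge0$ with $a_k\ne0$. Let $a$ be the positive multiple of $a_k$ with $a^{\mathsf T}H^{-1}a=1/100$.
3. For every $i$, put $\delta_i:=v_i^{\mathsf T}H^{-1}a/w_i$ and multiply $s_i$ by $1-\delta_i$.
4. Choose $j$ with $\sigma_j$ smallest, and add $a^{\mathsf T}(z-z_k)$ to $s_j(z)$.
5. Put $G:=H^{-1}$, with the matrix $H$ of Step 1.

### 2.2 The complexity of the algorithm

We show that each iteration raises $\Phi$ by a constant, and that $\Phi$ is bounded as long as a ball survives. The first lemma is Jensen's inequality applied twice.

**Lemma 1** *Let $u_1,\dots,u_m$ be nonzero vectors with $\sum_iu_iu_i^{\mathsf T}=I$, and let $\sigma_i:=\|u_i\|^2$. For all $t_1,\dots,t_m>0$ and every symmetric positive definite $G$,*

$$
\ln\det\sum_it_iu_iu_i^{\mathsf T}\ \ge\ \sum_i\sigma_i\ln t_i
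\qquad\text{and}\qquad
\sum_i\sigma_i\ln\frac{u_i^{\mathsf T}Gu_i}{\sigma_i}\ \ge\ \ln\det G .
$$

**PROOF.** For an orthonormal basis $\xi_1,\dots,\xi_n$, put $\alpha_{i\nu}:=(u_i^{\mathsf T}\xi_\nu)^2$. Then $\sum_i\alpha_{i\nu}=1$ and $\sum_\nu\alpha_{i\nu}=\sigma_i$.

First take an eigenbasis of $\sum_it_iu_iu_i^{\mathsf T}$. The $\nu$-th eigenvalue is $\sum_i\alpha_{i\nu}t_i$, whose logarithm is at least $\sum_i\alpha_{i\nu}\ln t_i$. Sum over $\nu$.

Next take an eigenbasis of $G$, with eigenvalues $\gamma_\nu$. Then $u_i^{\mathsf T}Gu_i/\sigma_i=\sum_\nu(\alpha_{i\nu}/\sigma_i)\gamma_\nu$, whose logarithm is at least $\sum_\nu(\alpha_{i\nu}/\sigma_i)\ln\gamma_\nu$. Multiply by $\sigma_i$ and sum over $i$. $\square$

In the next lemma, a superscript $+$ marks values after the iteration.

**Lemma 2** *An iteration that starts from a regular state has $|\delta_i|\le\frac12$ for all $i$, ends in a regular state, and satisfies $\Phi^+\ge\Phi+\frac1{50}$.*

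**PROOF.** By (4), $\sum_i\delta_iv_i=a$, so the new gradients again sum to zero. Multiplying (7) by $a^{\mathsf T}H^{-1}$ gives $\sum_i\delta_is_i(z_k)=\sum_i\sigma_i\delta_i$. Evaluating $\sum_is_i^+$ at $z_k$, we obtain

$$
D^+=D-\sum_i\sigma_i\delta_i.
\tag{8}
$$

For the estimates we may assume that $H=I$. Indeed, substitute $z=Cz'$ with $C:=H^{-1/2}$, replacing $v_i,a,G,H$ by $Cv_i,\ Ca,\ C^{-1}GC^{-1},\ CHC$. This commutes with the iteration, preserves $w_i,\sigma_i,\delta_i,D$ and regularity, and adds $\ln\det C$ to both potentials. We then have

$$
\tfrac12I\preceq G\preceq2I,\qquad G^+=I,\qquad\|a\|=0.1 .
$$

*(i) Rescaling the inequalities.* Put

$$
u_i:=v_i/\sqrt{w_i},\qquad \rho_i:=w_i/\|v_i\|,\qquad t_i:=(1-\delta_i)\rho_i .
$$

Then $\sum_iu_iu_i^{\mathsf T}=I$ and $\sigma_i=\|u_i\|^2$, so $\sum_i\sigma_i=n$. Moreover,

$$
\rho_i^2=\frac{u_i^{\mathsf T}Gu_i}{\sigma_i}\in[\tfrac12,2],\qquad
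|\rho_i\delta_i|=\frac{|v_i^{\mathsf T}a|}{\|v_i\|}\le0.1 .
$$

It follows that $|\delta_i|\le\frac12$, that $0.6\le t_i\le1.6$, and that

$$
\sum_i\sigma_i\delta_i^2=\sum_i\frac{(u_i^{\mathsf T}a)^2}{\rho_i^2}\le2\|a\|^2=0.02 .
$$

Let $\hat H:=\sum_it_iu_iu_i^{\mathsf T}$, so that $0.6I\preceq\hat H\preceq1.6I$. Since $\ln(1-\delta)\ge-\delta-\delta^2$ for $|\delta|\le\frac12$, Lemma 1 gives

$$
\ln\det\hat H\ \ge\ \sum_i\sigma_i\ln\rho_i+\sum_i\sigma_i\ln(1-\delta_i)\ \ge\ \tfrac12\ln\det G-\sum_i\sigma_i\delta_i-0.02 .
\tag{9}
$$

*(ii) Adding the cut.* Write $f(v):=vv^{\mathsf T}/\|v\|$. The only nonzero eigenvalue of $f(v)$ is $\|v\|$, and $f((1-\delta_i)v_i)=t_iu_iu_i^{\mathsf T}$. Let $\hat v:=(1-\delta_j)v_j$. Since $\sigma_j\le n/m\le1/200$,

$$
\|\hat v\|=t_j\sigma_j\le0.008,\qquad 0.092\le\|\hat v+a\|\le0.108 .
$$

In particular all the new gradients are nonzero. Because $G^+=I$,

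$$
H^+=\hat H-f(\hat v)+f(\hat v+a).
$$

Hence $0.592I\preceq H^+\preceq1.708I$, and the new state is regular. Now apply the identity

$$
\det(X\pm f(v))=\bigl(1\pm v^{\mathsf T}X^{-1}v/\|v\|\bigr)\det X,
$$

first to $X=\hat H\succeq0.6I$ and then to the positive definite matrix $X=\hat H-f(\hat v)\preceq1.6I$. This gives

$$
\frac{\det H^+}{\det\hat H}\ge\Bigl(1-\frac{0.008}{0.6}\Bigr)\Bigl(1+\frac{0.092}{1.6}\Bigr)=1.0434>\exp(0.04).
\tag{10}
$$

When (8), (9) and (10) are combined, the sums $\sum_i\sigma_i\delta_i$ cancel:

$$
\Phi^+=\ln\det H^+-D^+\ \ge\ \tfrac12\ln\det G-D+0.04-0.02=\Phi+\tfrac1{50}.\qquad\square
$$

**Lemma 3** *If all the functions $s_i$ of a regular state are nonnegative on a ball of radius $r$, then $\Phi\le-n\ln r-n$.*

**PROOF.** At the center of the ball, $s_i$ is at least $r\|v_i\|$. Hence $D\ge r\sum_i\|v_i\|$. Let $X:=rG^{1/2}H$. Since $w_i=\|G^{1/2}v_i\|$, the Cauchy–Schwarz inequality gives

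$$
\operatorname{tr}X=r\sum_i\frac{v_i^{\mathsf T}G^{1/2}v_i}{w_i}\le r\sum_i\|v_i\|\le D .
$$

The eigenvalues of $X$ are positive, because $X$ is similar to $rG^{1/4}HG^{1/4}$. Applying $\ln t\le t-1$ to each of them yields

$$
n\ln r+\Phi+D=\ln\det X\le\operatorname{tr}X-n\le D-n.\qquad\square
$$

**Theorem 4** *Algorithm 1 is well defined for any nonzero vectors $a_k$. If a ball of radius $r$ lies in $\mathcal P(R)$ and satisfies the first $N$ cuts, then*

$$
N\le50\,n\ln(2R/r).
$$

*An iteration costs $O(n^3)$ operations, or $O(n^{2.38})$ with fast matrix multiplication.*

**PROOF.** We have $(I+ee^{\mathsf T})^{-1}=I-ee^{\mathsf T}/(n+1)$. The quadratic form of this matrix equals $n/(n+1)$ at each of $e_1,\dots,e_n,e$. Initially, therefore,

$$
w_i=\frac1{200}\sqrt{\frac n{n+1}},\qquad H=\sqrt{\frac{n+1}n}\;G^{-1},\qquad D=n .
$$

The initial state is thus regular. As $G\preceq4R^2I$, it has

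$$
\Phi\ge-\tfrac12\ln\det G-n\ge-n\ln(2R)-n .
$$

By Lemma 2, all later states are regular, and $N$ iterations raise $\Phi$ by at least $N/50$.

The initial $s_i$ are nonnegative on the ball. They stay so during these iterations, since we only multiply them by positive numbers and add cuts. Lemma 3 now gives $N/50-n\ln(2R)\le-n\ln r$, as claimed.

Since $m=O(n)$, an iteration needs a constant number of products of matrices of order $O(n)$, one inversion of a positive definite matrix, and $O(n^2)$ other operations. Such products and inversions cost $O(n^3)$ operations by the usual methods and $O(n^{2.38})$ by [10,17]. $\square$

## 3 The work of the oracle

The oracle can be built from the feasibility and optimality cuts of Van Slyke and Wets [21], as in [3, §§5–6]. For each $l$, consider the following programs in $\lambda\in\mathbb R^{m_2}$:

$$
\max\{(h^l-T^l\bar x)^{\mathsf T}\lambda:\ (M^l)^{\mathsf T}\lambda\le0,\ -e\le\lambda\le e\},
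\tag{11}
$$

$$
\max\{(h^l-T^l\bar x)^{\mathsf T}\lambda:\ (M^l)^{\mathsf T}\lambda\le q^l\}.
\tag{12}
$$

To bound the cost of solving them, [3] uses an Assumption (A4), which asks that both feasible sets be bounded and contain a ball. Read literally, this cannot hold. A ball in the feasible set of (11) provides $\lambda\ne0$ with $(M^l)^{\mathsf T}\lambda\le0$, and a nonempty feasible set of (12) is unbounded in that direction.

The only role of (A4) is to justify a quoted cost for these programs. We therefore allow any solver, and we verify the cost quoted in [3] under the customary size condition:

**(S)** For each $l$, the data $(A,b,q^l,h^l,M^l,T^l)$ are integers of total binary length $O(L)$.

This condition involves only one realization at a time.

The solver used in [3] is that of Vaidya [19], whose result is as follows. Consider a linear program with integer data, $\nu$ variables and $\mu$ inequalities. Suppose that $2^\Lambda$ bounds $\mu+\nu$ and the absolute values of all minors of the constraint matrix bordered by the objective and the right-hand side. Then the program can be solved in $O(((\mu+\nu)\nu^2+(\mu+\nu)^{1.5}\nu)\Lambda)$ operations.

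**Lemma 5** *Assume (A1) and (A2).*

*(a) If each program (11), (12) can be solved in $t_{\rm LP}$ operations, then an oracle call can be answered in $O(K(t_{\rm LP}+m_2n_1))$ operations.*

*(b) Assume also (S). Let $\bar z=\pi(\tilde z)$, where the coordinates of $\tilde z$ are multiples of $1/(n2^L)$ of absolute value $2^{O(L)}$. Then the call can be answered at cost*

$$
\tau=O\bigl(((n_2+m_2)m_2^2+(n_2+m_2)^{1.5}m_2)\,KL\bigr).
\tag{13}
$$

**PROOF.** (a) Solve (11) for every $l$. Suppose that some optimal solution $\lambda$ has positive value. For $z\in F$ we can write $h^l-T^lx=M^ly$ with $y\ge0$, so

$$
(h^l-T^lx)^{\mathsf T}\lambda\le0<(h^l-T^l\bar x)^{\mathsf T}\lambda .
$$

Thus $g:=((T^l)^{\mathsf T}\lambda,0)$ satisfies (3).

Otherwise, Farkas' lemma shows that every second-stage program is feasible at $\bar x$. Their duals (12) are feasible too, because $\mathcal Q(x^*)$ is finite by (A2). So each program (12) has an optimal solution $\lambda^l$, and

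$$
\mathcal Q(\bar x)=\sum_lp^l(h^l-T^l\bar x)^{\mathsf T}\lambda^l .
$$

If $\mathcal Q(\bar x)\le\bar\theta$, report that $\bar z\in F$. If not, let $E:=\sum_lp^l(T^l)^{\mathsf T}\lambda^l$. For $z\in F$, weak duality gives

$$
\theta\ge\mathcal Q(x)\ge\mathcal Q(\bar x)-E^{\mathsf T}(x-\bar x)>\bar\theta-E^{\mathsf T}(x-\bar x),
$$

so $g:=(E,1)$ satisfies (3). The work consists of at most $2K$ linear programs and $2K$ products of a vector with some $T^l$ or its transpose.

(b) By (S) and Hadamard's inequality, the minors of $M^l$ and of $AA^{\mathsf T}$ are at most $2^{O(L)}$ in absolute value. By Cramer's rule, multiplying $h^l-T^l\bar x$ by $n2^L\det(AA^{\mathsf T})$ gives an integer vector with entries of absolute value $2^{O(L)}$. With this objective, expansion along the border and the unit rows shows that (11) and (12) have $\Lambda=O(L)$.

Apply Vaidya's bound with $\nu=m_2$ and $\mu\le n_2+2m_2$. The remaining term in (a) is absorbed, since $T^l$ has $m_2n_1$ entries and hence $m_2n_1=O(L)$. $\square$

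Formula (13) is the oracle cost in [3, Theorem 18], and is $K$ times the cost derived in [3, §5]. Its factor $L$ is missing from the printed statement of [3, Theorem 17], which uses the same oracle.

## 4 Application to stochastic linear programs

It remains to supply Algorithm 1 with cuts. Apart from the rounding and the test against the simplex, we choose them as in [3].

**Algorithm 2** (Least-squares algorithm for problem (1)).

**Initialization:** Start Algorithm 1 with $R:=2^L$, and let $N:=70n(L+1)$.

**Main Step:** For $k=0,\dots,N-1$, take the test point $z_k$ of Algorithm 1 and return $a_k$ as follows.

1. If $z_k\notin\mathcal P(R)$, return the inward normal of a violated facet and skip Steps 2–4.
2. Round each coordinate of $z_k$ to the nearest multiple of $1/(n2^L)$. Call the result $\tilde z$, and let $\bar z:=\pi(\tilde z)$.
3. If $\bar x_\nu<0$ for some $\nu$, let $g:=e_\nu$. Otherwise call the oracle at $\bar z$. Either it returns $g$, or it reports $\bar z\in F$, in which case record $\bar z$ and let $g:=-(c,1)$.
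4. Return $a_k:=Pg$.

**Output:** A recorded point $\hat z$ with the least value of $Z$.

**Theorem 6** *Assume (A1), (A2) and (B).*

*(a) With any oracle of cost $\tau$, Algorithm 2 outputs a point $\hat z\in F$ with $Z(\hat z)\le Z(z^*)+\epsilon$, so that $\hat z\in S_\epsilon$. It makes at most $70(n_1+1)(L+1)$ oracle calls. Its complexity is*

$$
O(\tau n_1L+n_1^4L),
$$

*or $O(\tau n_1L+n_1^{3.38}L)$ with fast matrix multiplication. For any second-stage solver of cost $t_{\rm LP}$, one may take $\tau=O(K(t_{\rm LP}+m_2n_1))$.*

*(b) If (S) holds as well, one may take $\tau$ as in (13).*

**PROOF.** Whenever Step 4 is reached, the symmetry of $P$ gives

$$
a_k^{\mathsf T}(z-\tilde z)=g^{\mathsf T}(\pi(z)-\bar z)\quad\text{for all } z.
\tag{14}
$$

If $\bar z\notin F$, then $g$ satisfies (3), so (14) is positive at $z=z^*$. If $\bar z\in F$, the last coordinate of $a_k$ is $-1$. Hence $a_k\ne0$ always, and the algorithm is well defined.

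Let $r:=2^{-L-1}$. Let $\mathcal B$ be the ball of radius $r$ concentric with the ball of radius $2r$ in (B). Suppose that no point with $Z\le Z(z^*)+\epsilon$ is recorded. We claim that $\mathcal B$ satisfies all $N$ cuts.

This is clear for the cuts of Step 1. For the others, (14) is positive on $S_\epsilon$. If $\bar z\notin F$, this follows from (3). If $\bar z\in F$, it follows from

$$
Z(\pi(z))\le Z(z^*)+\epsilon<Z(\bar z).
$$

Now let $z\in\mathcal B$. Since $\|\tilde z-z_k\|\le r$, the point $z+\tilde z-z_k$ lies in $S_\epsilon$. Substituting it in (14) gives $a_k^{\mathsf T}(z-z_k)>0$, which proves the claim.

Theorem 4 then yields

$$
N\le50n\ln 2^{2L+2}<70n(L+1)=N,
$$

a contradiction. So an $\epsilon$-optimal point is recorded, and $\hat z$ is at least as good.

The map $\pi$ is computed once, in $O(n^3)$ operations, or $O(n^{2.38})$ with fast matrix multiplication. Steps 1–4 add $O(n^2)$ operations and at most one oracle call to each iteration of Algorithm 1. Theorem 4 and Lemma 5(a) now give the costs in (a).

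Step 2 is reached only when $z_k\in\mathcal P(2^L)$, so the coordinates of $\tilde z$ are at most $2n2^L$ in absolute value. Under (S) this is $2^{O(L)}$, and Lemma 5(b) gives (b). $\square$

Rounding is needed only for part (b). The proof of part (a) also works with $\tilde z:=z_k$.

We close by listing the bounds side by side for a common oracle cost $\tau$, which is linear in $K$ when the dimensions and $L$ are fixed.

| Algorithm | Complexity | With fast matrix multiplication |
|---|---|---|
| Ellipsoid [3, Theorem 16] | $O(\tau n_1^2L+n_1^4L)$ | unchanged |
| Volumetric center [3, Theorem 17] | $O(\tau n_1L+n_1^4L)$ | $O(\tau n_1L+n_1^{3.38}L)$ |
| Analytic center [3, Theorem 18] | $O(\tau n_1L^2+n_1^4L^3)$ | $O(\tau n_1L^2+n_1^{3.38}L^3)$ |
| Least squares (Theorem 6) | $O(\tau n_1L+n_1^4L)$ | $O(\tau n_1L+n_1^{3.38}L)$ |

The explicit iteration bound $N_{vol}$ of [3, Theorem 17] exceeds $6\cdot10^5\,nL$. Algorithm 2 takes $70n(L+1)$ iterations.
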